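\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand\G{\mathcal G}
\newcommand\cF{\mathcal F}
\newcommand\cB{\mathcal B}
\newcommand\pr{\mathbf P}
\newcommand\Erw{\mathbf E}
\newcommand\eps{\varepsilon}
\newcommand\whp{w.h.p.}
\newcommand\dist{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{The largest cluster of hypergraph colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The colorability bound of Ayre, Coja-Oghlan and Greenhill [Random Structures \& Algorithms, 2019] rests on showing that a typical $q$-coloring of a random $k$-uniform hypergraph lies in a small cluster. We study how far such a bound extends to all clusters. For fixed $k\ge2$, large $q$ and edge density $q^{k-1}(\ln q-q^{\gamma-1})$, where $\gamma\in(2-k,1)\setminus\{0\}$ is fixed, we find the fraction of the total entropy that the largest cluster carries, up to an error that vanishes as $q\to\infty$. This fraction is $0$ for $\gamma<0$. It then jumps to $k^{-k/(k-1)}$, stays there on an interval, and finally rises to $1$.
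\end{abstract}

\section{Introduction}

Most rigorous results on the clusters of a random coloring problem describe the cluster of a \emph{typical} coloring. This is what a second moment argument needs, because rare colorings can be discarded. Yet a rare cluster may be far larger than a typical one. In this paper we determine how large it can be.

Let $\G=\G(n,k,cn)$ be a uniformly random $k$-uniform hypergraph on $V=[n]$ with $m=\lceil cn\rceil$ edges. A \emph{$q$-coloring} is a map $V\to[q]$ with no monochromatic edge, and $Z_q$ denotes the number of $q$-colorings. A coloring is \emph{balanced} if all its classes have size $n/q\pm\sqrt n$. Join two colorings if they differ on at most $\Delta$ vertices. The components of the resulting graph are the \emph{$\Delta$-clusters}.

The first moment rules out $q$-colorings when $c>(q^{k-1}-\frac12)\ln q$. For $k\ge3$ and large $q$, Ayre, Coja-Oghlan and Greenhill~\cite{ACG} proved that colorings exist up to an additive $\ln2+o_q(1)$ from this bound. Their key estimate~\cite[Section~4.3]{ACG} says that, at such densities, the number of balanced colorings near a planted balanced coloring is at most
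\begin{equation}\label{eqACG}
\exp\big((\ln2+o_q(1))\,q^{1-k}n\big).
\end{equation}
Their argument works as long as (\ref{eqACG}) stays below the expected number of colorings. If $c$ is a positive power of $q$ below the first moment bound, then (\ref{eqACG}) is only $\Erw[Z_q]^{o_q(1)}$. Does \emph{every} cluster then have size $\Erw[Z_q]^{o_q(1)}$, and if not, what is the best exponent?

To cover these densities we write
\begin{equation}\label{eqc}
c=q^{k-1}(\ln q-s),\qquad s=q^{\gamma-1},\qquad 2-k<\gamma<1.
\end{equation}
Then $\lim_n n^{-1}\ln\Erw[Z_q]=\ln q+c\ln(1-q^{1-k})=(1+o_q(1))s$. The window studied in~\cite{ACG} lies at the endpoint $\gamma=2-k$. For $0<\gamma<1$ let $x_*\in(0,1)$ be the least positive $x$ such that
\begin{equation}\label{eqx}
kx^{k-1}\ge\max\{1,\ \gamma(1+x+\dots+x^{k-1})\},
\end{equation}
and set $\rho_k(\gamma)=x_*^k$. For $\gamma<0$ set $\rho_k(\gamma)=0$.

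\begin{theorem}\label{Thm_main}
Fix $k\ge2$, $\gamma\in(2-k,1)\setminus\{0\}$ and $\eps>0$. There is $q_0$ such that for $q>q_0$, for $c,s$ as in (\ref{eqc}) and for $1\le\Delta\le sn/\ln q$, the following hold \whp
\begin{enumerate}
\item[(i)] The size $Z_{\max}$ of the largest $\Delta$-cluster satisfies $\big|n^{-1}\ln Z_{\max}-\rho_k(\gamma)s\big|\le\eps s$.
\item[(ii)] No $\Delta$-cluster contains more than $\exp(\eps sn)$ balanced colorings.
\end{enumerate}
\end{theorem}

So the answer is the same whether a step may change one vertex, $O(\ln n)$ vertices or $o(n)$ vertices. The range $\gamma<0$, in which all clusters are small, exists only for $k\ge3$. For $\gamma>0$ the exponent equals $k^{-k/(k-1)}$ until the second term in (\ref{eqx}) takes over, and then increases to $1$. For graphs,
\[\rho_2(\gamma)=\max\Big\{\frac14,\ \Big(\frac{\gamma}{2-\gamma}\Big)^2\Big\},\]
with a change of regime at $\gamma=2/3$. The two regimes are realised by different constructions. Part~(ii) shows that both are lost under the restriction to balanced colorings made in~\cite{ACG}, although that restriction changes $\Erw[Z_q]$ only by a constant factor. We do not treat the transition at $\gamma=0$.

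One of the constructions also applies at any constant fraction of the threshold.

\begin{theorem}\label{Thm_linear}
Fix $k\ge2$, $\theta\in(0,1)$ and $\eps>0$. If $q$ is large enough and $c=\theta q^{k-1}\ln q$, then \whp\ some $1$-cluster contains at least $q^{(1-\theta-\eps)n}$ colorings.
\end{theorem}

Here $\Erw[Z_q]=O(q^{(1-\theta)n})$, so a single cluster carries almost all of the entropy.

\paragraph{Notation.}
We put $\Lambda=\ln q$ and $\lambda=cq^{1-k}$, so that (\ref{eqc}) reads $\lambda=\Lambda-s$. Constants are chosen first, then $q$ is taken large, and then $n\to\infty$. The symbols $o(\cdot)$ and ``\whp'' refer to $n\to\infty$. The symbols $o_q(\cdot)$, $O_q(\cdot)$ and $\Omega_q(\cdot)$ refer to $q\to\infty$, and absorb $o(1)$ terms. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. The \emph{type} of a map on $V$ is its empirical distribution. Finally, for $x\ge0$,
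\[\varphi(x)=x^k-kx+k-1\ \ge\ (x-1)^2.\]

\section{Related work}

Second moment bounds on the colorability threshold were obtained by Achlioptas and Naor~\cite{AN} for graphs and by Dyer, Frieze and Greenhill~\cite{DFG} for hypergraphs. Cluster sizes entered through the improvements in~\cite{CV,ACG}, and through the determination of the condensation threshold of graphs~\cite{BCHRV}. At the densities considered here, $\ln Z_q=\ln\Erw[Z_q]+o(n)$ \whp~\cite{AG,BCE}. Hence $\rho_k(\gamma)$ is also a fraction of the actual entropy.

Achlioptas and Coja-Oghlan~\cite{ACO} proved that the set of colorings of a random graph shatters far below the threshold. Molloy~\cite{Molloy} and Ayre and Greenhill~\cite{AG} located the onset of frozen vertices. These results concern typical colorings. Atypical clusters have been studied with the non-rigorous cavity method~\cite{BDSZ,GDSZ,ZK}, and rare well-connected clusters are known to exist in the binary perceptron~\cite{ALS}. For $k$-SAT, bounds on all clusters follow from a gap in the distances between solutions~\cite{ACR,MMZ}, and our upper bound begins with such a gap. We know of no earlier sharp estimate for the largest cluster of colorings away from condensation.

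Several of our tools are borrowed. Decorrelation by pinning is due to Montanari~\cite{Montanari}; see also~\cite{CKPZ}. The use of many nearly orthogonal samples to obtain uniform estimates follows Subag's work on spin glasses~\cite{Subag}. Attaching a partial coloring to a cluster is in the spirit of the covers of~\cite{Covers}, and amplifying a second moment bound by concentration goes back to Frieze~\cite{Frieze}. Recoloring by degeneracy is from~\cite{DFFV}. Anastos and Frieze~\cite{AF} combined it with an induction over color classes at densities where greedy coloring succeeds. Large independent sets inside all large vertex sets are a standard route to list coloring, where the closest work is that of Wang and Zeng~\cite{WZ}. We prove the version that we need.

\section{Outline}\label{Sec_outline}

We prove the probabilistic statements for $m$ independent uniformly random tuples from $V^k$. With probability bounded away from $0$ as $n\to\infty$, these tuples form a simple $k$-uniform hypergraph, which is then distributed as $\G$. So statements that hold \whp\ carry over to $\G$. We assume (\ref{eqc}) unless a statement involves $\theta$.

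\paragraph{The first moment.}
Let $\Omega$ be a finite set and $P\subseteq\Omega^k$. A map $\tau:V\to\Omega$ is \emph{$P$-free} if it sends no edge into $P$. For a distribution $\pi$ on $\Omega$ let $\Phi(\pi,P)=H(\pi)-c\,\pi^{\otimes k}(P)$.

\begin{fact}\label{Fact_first}
Fix $\Omega$. W.h.p., for all $\pi$ and $P$ there are at most $n^{|\Omega|}\exp(n\Phi(\pi,P))$ $P$-free maps of type $\pi$. In particular, if such a map exists then $\Phi(\pi,P)\ge-o(1)$.
\end{fact}
\begin{proof}
The expected number is at most $\exp(n\Phi(\pi,P))$. Apply Markov's inequality to each of the $O(n^{|\Omega|-1})$ pairs $(\pi,P)$.
\end{proof}

\begin{fact}\label{Fact_profile}
W.h.p., the class sizes $x_1n/q,\dots,x_qn/q$ of every $q$-coloring satisfy $\max_jx_j\le2$ and $\sum_j(x_j-1)^2\le2qs/\Lambda$.
\end{fact}
\begin{proof}
Since $h(2/q)<c(2/q)^k$, there is no independent set of size $\lceil2n/q\rceil$. Moreover, Fact~\ref{Fact_first} gives $\Lambda+o(1)\ge\frac\lambda q\sum_jx_j^k=\lambda+\frac\lambda q\sum_j\varphi(x_j)$.
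\end{proof}

\paragraph{The exponent.}
The following picture guides the proof. In a large cluster most color classes hardly change, while about $q^\gamma$ of them move. The moving classes have to cover a set $U$ of about $q^{\gamma-1}n$ vertices. Suppose that such a class has $zn/q$ permanent members, draws $yn/q$ vertices from $U$, and borrows $wn/q$ vertices from the other classes. In units of $\Lambda n/q$, it contributes the left side of (\ref{eqDual}) below to the entropy of the cluster. Making room for it uses up $\varphi(z)-(k-\gamma)y$ units of the total entropy. The number $\rho=\rho_k(\gamma)$ is the best exchange rate.

\begin{lemma}\label{Lem_rho}
Let $0<\gamma<1$. If $kx_*^{k-1}=1$, then $x_*-x_*^k=(k-1)\rho$. Otherwise
\begin{equation}\label{eqSecond}
1/k<x_*^{k-1}<\gamma\qquad\text{and}\qquad\gamma x_*-x_*^k=\rho\,\big(k-1-(k-\gamma)x_*\big).
\end{equation}
In both cases $\rho(k-\gamma)<k-1$, and for all $z,y,w\ge0$,
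\begin{equation}\label{eqDual}
\gamma y+w-(z+y+w)^k+z^k\le\rho\,\big(\varphi(z)-(k-\gamma)y\big).
\end{equation}
\end{lemma}
\begin{proof}
The function $kx^{k-1}/(1+\dots+x^{k-1})$ increases from $0$ to $1$ on $[0,1]$ and exceeds $x^{k-1}$ on $(0,1)$. The second condition in (\ref{eqx}) says that $\gamma+\rho(k-\gamma)\le kx_*^{k-1}$, and it is tight if $kx_*^{k-1}>1$. This gives (\ref{eqSecond}); the identity in the first case is immediate. In the first case $\rho k=x_*<1$. In the second, (\ref{eqSecond}) gives $k-1>(k-\gamma)x_*>(k-\gamma)\rho$.

With $x=z+y+w$, the left side of (\ref{eqDual}) minus the right side equals
\[(\gamma+\rho(k-\gamma))y+w+\rho kz+(1-\rho)z^k-x^k-(k-1)\rho.\]
For fixed $x$ this is convex in $(z,y,w)$, so it suffices to check the three corners. At $z=x$ it equals $-\rho\varphi(x)\le0$. At $y=x$ and at $w=x$ it is at most $kx_*^{k-1}x-x^k-(k-1)x_*^k\le0$.
\end{proof}

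\paragraph{The upper bound.}
Let $\dist(\sigma,\tau)$ be the least fraction of vertices on which $\sigma$ and $\tau$ differ after a permutation of the colors of $\tau$. This is a pseudometric. In Section~\ref{Sec_upper} we prove the next two statements for $\gamma\in(2-k,1)\setminus\{0\}$.

\begin{proposition}\label{Prop_gap}
There is $C=C(k,\gamma)\ge1$ such that, for large $q$ and $r=Cs/\Lambda$, \whp\ no two $q$-colorings have distance in $[r,2r]$.
\end{proposition}

\begin{proposition}\label{Prop_ball}
Fix $C\ge1$ and $\eps>0$, and let $r=Cs/\Lambda$. For large $q$, \whp\ every $q$-coloring $\sigma_0$ has the following property. At most $\exp((\rho+\eps)sn)$ colorings differ from $\sigma_0$ on at most $rn$ vertices, and at most $\exp(\eps sn)$ of these are balanced.
\end{proposition}

\paragraph{The lower bound.}
In Section~\ref{Sec_lower} we prove three existence statements.

\begin{proposition}\label{Prop_ind}
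Fix $\theta\in(0,1]$, $a\in(0,1)$ and $x>0$ with $\theta x^{k-1}<a$. Let $q$ be large, $c\le\theta q^{k-1}\Lambda$ and $N=\lceil q^{a-1}n\rceil$. W.h.p.\ every set $W$ with $|W|\ge N$ contains at least $(|W|/N)^{\lfloor xn/q\rfloor}$ independent sets of size $\lfloor xn/q\rfloor$.
\end{proposition}

\begin{proposition}\label{Prop_partial}
Fix $\gamma\in(1/k,1)$ and $A,B>0$ with $(k-1)A-(k-\gamma)B<1$. Let $q$ be large, $p=\lceil Aqs/\Lambda\rceil$ and $t=Bs/\Lambda$. W.h.p.\ there is a set $U$ with $tn\le|U|\le(1+3/\Lambda)tn$ such that $\G-U$ is $(q-p)$-colorable.
\end{proposition}

\begin{proposition}\label{Prop_liquid}
Fix $\theta,\gamma\in(0,1]$ and $x,\delta>0$ with $\theta x^{k-1}+\delta<\gamma$. Let $q$ be large and $c\le\theta q^{k-1}\Lambda$. W.h.p., whenever $|U|\ge q^{\gamma-1}n/\Lambda^2$ and $p\ge(1+\delta)q|U|/(xn)$, some $1$-cluster of $p$-colorings of $\G[U]$ has size at least $\exp\big((\gamma-\theta x^{k-1}-\delta)\Lambda|U|\big)$.
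\end{proposition}

\begin{proof}[Proof of Theorem~\ref{Thm_main}]
A step changes the distance to a fixed coloring $\sigma_0$ by at most $\Delta/n\le r$. By Proposition~\ref{Prop_gap}, the cluster of $\sigma_0$ therefore stays within distance $r$ of $\sigma_0$. Permuting the colors accounts for a factor $q!$. Hence Proposition~\ref{Prop_ball} gives (ii) and the upper bound in (i).

For the lower bound we use that, for large $Q$, the hypergraph $\G$ is $Q$-colorable \whp\ if $c\le(Q^{k-1}-2)\ln Q$. This follows from~\cite{AN} for $k=2$ and from~\cite[Theorem~1.1]{ACG} for $k\ge3$. Taking $Q=q$ gives $Z_{\max}\ge1$, which settles $\gamma<0$. Now let $\gamma>0$, write $x=x_*$, and fix a small $\delta>0$.

Suppose first that $kx^{k-1}=1$. Let $p=\lfloor(1-\delta)qs/((k-1)\Lambda)\rfloor$ and $Q=q-p$. By convexity,
\[Q^{k-1}\ln Q-c\ge q^{k-1}s-pq^{k-2}((k-1)\Lambda+1)\ge2\Lambda,\]
so there is a $Q$-coloring $\sigma$. Choose $p$ disjoint independent sets of size $\lfloor xn/q\rfloor$, one after another, and give them the $p$ unused colors. Each resulting coloring is joined to $\sigma$ by restoring one vertex at a time. At least $n/2$ vertices are available at every stage. By Proposition~\ref{Prop_ind} with $\theta=1$ and $a=x^{k-1}+\delta$,
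\[n^{-1}\ln Z_{\max}\ge\frac{px\Lambda}q\big(1-a-o_q(1)\big)=\Big(\frac{(1-\delta)(x-x^k-\delta x)}{k-1}-o_q(1)\Big)s.\]
By Lemma~\ref{Lem_rho}, the fraction on the right tends to $\rho$ as $\delta\to0$.

Otherwise (\ref{eqSecond}) holds, and $D=k-1-(k-\gamma)x$ is positive. Let $B=x/(D+3(k-1)\delta)$ and $A=(1+2\delta)B/x$. Then $(k-1)A-(k-\gamma)B<1$. Take $p$, $U$ and a $(q-p)$-coloring of $\G-U$ from Proposition~\ref{Prop_partial}. Use the other $p$ colors on $U$. Proposition~\ref{Prop_liquid} with $\theta=1$ gives $n^{-1}\ln Z_{\max}\ge(\gamma-x^{k-1}-\delta)Bs$. By (\ref{eqSecond}), the coefficient of $s$ tends to $\rho$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_linear}]
Apply Proposition~\ref{Prop_liquid} with $\gamma=1$, $U=V$, $p=q$, $x=1+\delta$ and $\delta$ small.
\end{proof}

\section{The upper bound}\label{Sec_upper}

\subsection{Separation: proof of Proposition~\ref{Prop_gap}}

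Let $\zeta>0$ be a small constant and $C=16/\zeta^3$. In this proof $O(\zeta)$ hides a constant that depends only on $k$. Suppose that $\dist(\sigma,\tau)=d\in[r,2r]$, and that the identity is an optimal permutation. Put $b_{ij}=\frac qn|\sigma^{-1}(i)\cap\tau^{-1}(j)|$, with row sums $x_i$ and column sums $x_j'$. We call $b_{ij}/q$ the \emph{mass} of the cell $(i,j)$. The off-diagonal cells have total mass $d$. Set
\[E_1=\frac\lambda q\sum_i\Big(x_i^k-\sum_jb_{ij}^k\Big),\qquad E_2=\frac\lambda q\sum_j\Big(x_j'^{\,k}-\sum_ib_{ij}^k\Big).\]
A random tuple is monochromatic under $\sigma$ or $\tau$ with probability at least $(\lambda+\max\{E_1,E_2\})/c$. So Fact~\ref{Fact_first}, applied to the pair $(\sigma,\tau)$, gives
\begin{equation}\label{eqPair}
\frac{E_1+E_2}2\le s-\frac1q\sum_{i,j}b_{ij}\ln b_{ij}+o(1).
\end{equation}

Call a color $i$ \emph{regular} if $|x_i-1|\le\zeta$ and $|x_i'-1|\le\zeta$, and \emph{stable} if in addition $b_{ii}\ge1-2\zeta$. By Fact~\ref{Fact_profile} there are at most $4qs/(\Lambda\zeta^2)$ irregular colors, and their rows and columns have total mass at most $\zeta d$. At most $qd/\zeta$ regular colors are unstable. Thus there are $O_q(qd)$ unstable colors in all. Split the off-diagonal cells into four groups, each with two coefficients $e$ and $f$:
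\begin{center}
\begin{tabular}{lccc}
group & number of cells & $e$ & $f$\\\hline
$b_{ij}>3\zeta$ & $O_q(qd)$ & $0$ & $1/3$\\
$b_{ij}\le3\zeta$, neither of $i,j$ stable & $O_q(q^2d^2)$ & $\gamma$ & $1$\\
$b_{ij}\le3\zeta$, exactly one stable & $O_q(q^2d)$ & $1$ & $(k+1)/2$\\
$b_{ij}\le3\zeta$, both stable & at most $q^2$ & $2-\gamma$ & $k$
\end{tabular}
\end{center}
By Jensen's inequality, a group of $N$ cells with mass $\mu>0$ contributes at most
\[\mu\ln\frac N{q\mu}\le\mu\ln\frac N{qd}+d\le e\mu\Lambda+o_q(d\Lambda)\]
to the right side of (\ref{eqPair}). The diagonal contributes at most $-(1-d)\ln(1-d)\le d$.

On the left side we use
\[x_i^k-\sum_jb_{ij}^k\ge kb_{ii}^{k-1}\sum_{j\ne i}b_{ij}\quad\text{for stable $i$},\qquad
x_i^k-\sum_jb_{ij}^k\ge\sum_{j\ne i}b_{ij}(x_i^{k-1}-b_{ij}^{k-1})\quad\text{otherwise},\]
and the same bounds for columns. For $i\ne j$, optimality of the identity gives $b_{ij}\le b_{ii}+b_{jj}\le x_i+x_j'-2b_{ij}$. Hence $b_{ij}\le\frac23(1+\zeta)$ if $i$ and $j$ are regular. It follows that every such cell contributes at least $(f-O(\zeta))\lambda$ times its mass to $(E_1+E_2)/2$. The other cells contribute non-negatively.

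In every group, $f-e\ge\delta_0:=\min\{1/3,\,1-\gamma,\,k-2+\gamma\}>0$. So (\ref{eqPair}) yields $(\delta_0-O(\zeta)-o_q(1))\,d\Lambda\le s$. As $d\Lambda\ge16s/\zeta^3$, this is false for small $\zeta$ and large $q$.\qed

\subsection{Lists}

We turn to Proposition~\ref{Prop_ball}. Fix a large constant $M$, and let $\eta_i=\Lambda^{-(k+6)^i}$ for $0\le i\le M$. The constant hidden in $O_q(s/M)$ below does not depend on $M$.

\begin{lemma}\label{Lem_edges}
W.h.p.\ the following holds for each $K=4/\eta_i$. Suppose that $\sigma_0$ is a $q$-coloring, and that the sets $Z_j\supseteq\sigma_0^{-1}(j)$, $j\in[q]$, satisfy $|Z_j|\le Kn/q$ and $\sum_j|Z_j\setminus\sigma_0^{-1}(j)|\le Ksn$. Then at most $K^k\Lambda^2sn$ edges lie inside one of the $Z_j$.
\end{lemma}
\begin{proof}
Fix $\sigma_0$ and the sets, and condition on $\sigma_0$ being a coloring. The edges remain independent, and each lies inside some $Z_j$ with probability at most $2kKs(K/q)^{k-1}$. So the mean number of such edges is $O_q(K^k\Lambda s)n$. By the Chernoff bound, the claim fails with probability at most $2^{-K^k\Lambda^2sn}$. The expected number of colorings is at most $e^{sn}$, and for each there are $\exp(O_q(K\Lambda s)n)$ choices of the sets. A union bound completes the proof.
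\end{proof}

From now on the hypergraph is fixed. We assume that it satisfies Lemma~\ref{Lem_edges}, Fact~\ref{Fact_profile}, and Fact~\ref{Fact_first} for the finitely many alphabets used below. Fix a coloring $\sigma_0$. Let $\cB$ be any non-empty family of colorings that differ from $\sigma_0$ on at most $rn$ vertices.

\begin{lemma}[pinning, cf.~\cite{Montanari,CKPZ}]\label{Lem_pin}
There is $\cF\subseteq\cB$ with $\ln|\cF|\ge\ln|\cB|-o(n)$ such that a uniformly random $\sigma\in\cF$ satisfies $n^{-2}\sum_{u,v}I(\sigma(u);\sigma(v))=o(1)$.
\end{lemma}
\begin{proof}
Let $\sigma$ be uniform on $\cB$ and $T=\lceil\sqrt n\rceil$. For any vertices $v_0,\dots,v_T$, the chain rule gives
\[\sum_{0\le t<T}I\big(\sigma(v_0);\sigma(v_{t+1})\mid\sigma(v_1),\dots,\sigma(v_t)\big)\le\Lambda.\]
Averaging over the vertices, we find $t<T$ and $v_1,\dots,v_t$ such that, given their colors, the mean mutual information of a pair is at most $\Lambda/T$. By Markov's inequality, some assignment of colors to $v_1,\dots,v_t$ has probability at least $q^{-T}/2$ and leaves a mean of at most $2\Lambda/T$. Let $\cF$ consist of the members of $\cB$ that agree with this assignment.
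\end{proof}

Put $S=n^{-1}\ln|\cF|$, and let $p_v$ be the distribution of $\sigma(v)$ for uniform $\sigma\in\cF$. In the probabilities below, $v$ is a uniformly random vertex and, given $v$, the colors $\xi,\xi_1,\xi_2,\dots$ are independent with law $p_v$. We also write $\xi_0=\sigma_0(v)$. Then $\pr[\xi\ne\xi_0]\le r$ and $\pr[\xi=j]\le2/q$. Lemma~\ref{Lem_pin} and the inequalities of Pinsker and Chebyshev have the following consequence.
\begin{itemize}
\item[($*$)] Let $L$ be fixed, let $\omega$ be a map from $V$ to a fixed finite set, and let $\sigma_1,\dots,\sigma_L$ be independent uniform members of $\cF$. With probability $1-o(1)$, the type of $(\omega,\sigma_1,\dots,\sigma_L)$ is within $o(1)$ of the law of $(\omega(v),\xi_1,\dots,\xi_L)$.
\end{itemize}

By the pigeonhole principle there is $i<M$ such that $\eta=\eta_i$ and $\eta'=\eta_{i+1}=\eta^{k+6}$ satisfy
\begin{equation}\label{eqScale}
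\pr[\xi\ne\xi_0,\ \eta'\le p_v(\xi)<\eta]\le r/M.
\end{equation}
Define
\[Z_j=\sigma_0^{-1}(j)\cup\{u:p_u(j)\ge\eta\},\qquad z_j=q\,\pr[\xi=j,\,v\in Z_j].\]
These sets satisfy the hypotheses of Lemma~\ref{Lem_edges} with $K=4/\eta$. Since $\gamma>2-k$ and $\rho(k-\gamma)<k-1$, we can fix $\zeta\in(0,1)$ such that
\begin{equation}\label{eqZeta}
k(1-\zeta)^{k-1}\ge\max\{2-\gamma,\ 1+\rho(k-\gamma)\}.
\end{equation}
Let $J=\{j:z_j<1-\zeta\}$ be the set of \emph{moving} colors. If $j\in J$, then $|\sigma_0^{-1}(j)|<(1-\zeta/2)n/q$ or $\pr[\xi\ne\xi_0=j]>\zeta/(2q)$. Hence $|J|=O_q(qs/\Lambda)$. In particular $|J|\le q^\gamma$, and $J$ is empty if $\gamma<0$.

Let $U$ be the union of the sets $Z_j\setminus\sigma_0^{-1}(j)$ for $j\in[q]$, the classes $\sigma_0^{-1}(j)$ for $j\in J$, and all edges that lie inside some $Z_j$. With $K_1=\eta^{-k-3}$, Lemma~\ref{Lem_edges} gives
\begin{equation}\label{eqU}
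|U|\le K_1sn,\qquad\sum_j|Z_j\setminus\sigma_0^{-1}(j)|\le K_1sn.
\end{equation}
Note that $K_1$ is bounded by a constant power of $\Lambda$. Finally, put
\[y_j=q\,\pr[\xi=j,\,v\in U\setminus Z_j],\qquad w_j=q\,\pr[\xi=j,\,v\notin U\cup Z_j],\qquad x_j=z_j+y_j+w_j.\]
Then $x_j\le2$ and $\sum_j(y_j+w_j)\le qr$.

\subsection{Many samples}

The sets $Z_j$ and $U$ depend on the hypergraph, and a direct union bound over them would be too expensive. We share this cost among many samples from $\cF$.

\begin{lemma}\label{Lem_gain}
We have $S\le\frac\Lambda q\sum_jg_j+O_q(s/M)+o_q(s)$, where
\[g_j=\begin{cases}\gamma y_j+w_j-x_j^k+z_j^k&\text{if }j\in J,\\ y_j+(2-\gamma)w_j-x_j^k+z_j^k&\text{if }j\notin J.\end{cases}\]
\end{lemma}
\begin{proof}
Let $\omega(u)$ record $\sigma_0(u)$, the list $\{j:u\in Z_j\}$, and whether $u\in U$. By (\ref{eqU}),
\[H(\omega(v))\le\Lambda+q\,h(K_1s/q)+h(K_1s)=\lambda+O_q(K_1\Lambda s).\]
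Let $L=\lceil\eta^{-k-5}\rceil$. Take $k$ independent copies of $(v,\xi_0,\dots,\xi_L)$, and let $\mathcal M_l$ be the event that the $k$ values of $\xi_l$ agree. By ($*$), at least $|\cF|^L/2$ maps $(\omega,\sigma_1,\dots,\sigma_L)$ have type within $o(1)$ of the law of $(\omega(v),\xi_1,\dots,\xi_L)$. As there are only polynomially many types, Fact~\ref{Fact_first} gives
\begin{equation}\label{eqRep}
LS\le H(\omega(v))+L\,H(\xi\mid\omega(v))-c\,\pr[\mathcal M_0\cup\dots\cup\mathcal M_L]+o(1).
\end{equation}

We first bound the probability in (\ref{eqRep}). Call $(u,j)$ \emph{light} if $j\ne\sigma_0(u)$ and $p_u(j)<\eta'$. For $l\ge1$ let $\mathcal A_l\subseteq\mathcal M_l$ be the event that, in addition, some copy of $(v,\xi_l)$ is light. By (\ref{eqScale}),
\[c\,\pr[\mathcal A_1]\ge\frac\lambda q\sum_j(x_j^k-z_j^k)-O_q(s/M).\]
For $l\ne1$, singling out the light copy and one further copy gives
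\[\pr[\mathcal A_1\cap\mathcal M_l]\le k\Big(\frac2q\Big)^{k-2}\sum_{i,j}\pr[\xi_1=j,\,\xi_l=i,\,(v,j)\text{ light}]\cdot\pr[\xi_1=j,\,\xi_l=i].\]
For $i=j$ the first factors sum to at most $\eta'r$, and each second factor is at most $2/q$. For $i\ne j$ each first factor is at most $2\eta'/q$, and the second factors sum to at most $2r$. Thus $c\,\pr[\mathcal A_1\cap\mathcal M_l]=O_q(\eta's)$. Since $c\,\pr[\mathcal M_0]\ge\lambda$, Bonferroni's inequality yields
\[c\,\pr[\mathcal M_0\cup\dots\cup\mathcal M_L]\ge\lambda+Lc\,\pr[\mathcal A_1]-O_q(L^2\eta's).\]
Both $K_1\Lambda/L$ and $L\eta'$ are $O_q(\eta)$. Dividing (\ref{eqRep}) by $L$, we obtain
\begin{equation}\label{eqRep2}
S\le H(\xi\mid\omega(v))-\frac\Lambda q\sum_j(x_j^k-z_j^k)+O_q(s/M)+o_q(s).
\end{equation}
Here we replaced $\lambda$ by $\Lambda$, at a cost of $O_q(rs)$.

It remains to bound the conditional entropy. Let $\vartheta=1/(K_1\Lambda)$. Define weights by $\psi(u,\sigma_0(u))=1$ and $\psi(u,j)=\vartheta$ for $u\in Z_j\setminus\sigma_0^{-1}(j)$. For $u\notin Z_j$ let
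\[\psi(u,j)=\begin{cases}\vartheta q^{-\gamma}&\text{if }u\in U\text{ and }j\in J,\\ \vartheta q^{\gamma-2}&\text{if }u\notin U\text{ and }j\notin J,\\ \vartheta q^{-1}&\text{otherwise.}\end{cases}\]
The weights depend on $u$ only through $\omega(u)$. Gibbs' inequality and $\ln(1+x)\le x$ give
\[H(\xi\mid\omega(v))\le-\Erw\ln\psi(v,\xi)+\Erw\sum_{j\ne\sigma_0(v)}\psi(v,j).\]
By (\ref{eqU}) and $|J|\le q^\gamma$, the last term is $O_q(\vartheta K_1s)=o_q(s)$. The factors $\vartheta$ contribute at most $r\ln(1/\vartheta)=o_q(s)$ to the first term. The rest of the first term is
\[\frac\Lambda q\Big(\sum_{j\in J}(\gamma y_j+w_j)+\sum_{j\notin J}(y_j+(2-\gamma)w_j)\Big).\]
Substituting into (\ref{eqRep2}) proves the lemma.
\end{proof}

\subsection{Returning the borrowed vertices: proof of Proposition~\ref{Prop_ball}}

\begin{lemma}\label{Lem_cost}
We have $\frac\Lambda q\big(\sum_{j\in J}\varphi(z_j)-(k-\gamma)\sum_{j\in[q]}y_j\big)\le(1+o_q(1))s$.
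\end{lemma}
\begin{proof}
Choose $\sigma\in\cF$ for which the conclusion of ($*$) holds with $L=1$ and the map $\omega$ above. Define $\tau:V\to\{0,\dots,q\}$ by
\[\tau(u)=\begin{cases}\sigma_0(u)&\text{if }u\notin U,\\ \sigma(u)&\text{if }u\in U\cap Z_{\sigma(u)},\\ 0&\text{otherwise.}\end{cases}\]
For $j\ge1$ we have $\tau^{-1}(j)\subseteq Z_j$. An edge inside $\tau^{-1}(j)$ would therefore lie in $U$, and so be monochromatic under $\sigma$. Hence $\tau^{-1}(j)$ is independent. Write its size as $\hat z_jn/q$. For $j\in J$ we have $Z_j\subseteq U$, so $\hat z_j=z_j+o(1)$. The fraction of vertices with $\tau=0$ is $t=q^{-1}\sum_jy_j+o(1)$, and $t\le r$.

Since $t\ln(1/t)\le t\ln(1/r)+r$, we get
\[H(\tau(v))\le h(t)+(1-t)\Lambda\le\Lambda-\gamma t\Lambda+o_q(s).\]
On the other hand, Fact~\ref{Fact_first} gives
\[H(\tau(v))+o(1)\ge\frac\lambda q\sum_j\hat z_j^k=\lambda(1-kt)+\frac\lambda q\sum_j\varphi(\hat z_j).\]
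Drop the terms with $j\notin J$ and compare the two bounds. Replacing $\lambda$ by $\Lambda$ in front of the remaining sum costs $O_q(s|J|/q)=o_q(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_ball}]
For $j\notin J$ we have $x_j^k-z_j^k\ge k(1-\zeta)^{k-1}(y_j+w_j)$. So (\ref{eqZeta}) gives $g_j\le-\rho(k-\gamma)y_j\le0$. For $j\in J$, which requires $\gamma>0$, inequality (\ref{eqDual}) gives $g_j\le\rho(\varphi(z_j)-(k-\gamma)y_j)$. Lemmas~\ref{Lem_gain} and~\ref{Lem_cost} now show that
\[S\le\rho s+O_q(s/M)+o_q(s).\]
If all members of $\cB$ are balanced, then $x_j=1+o(1)$, and so $g_j\le z_j^k-z_j+o(1)\le o(1)$ for $j\in J$. In this case Lemma~\ref{Lem_gain} alone gives $S\le O_q(s/M)+o_q(s)$. Both claims follow by taking $M$ and then $q$ large.
\end{proof}

\section{The lower bound}\label{Sec_lower}

\subsection{The second moment}

Let $\pi$ be a distribution on a finite set $\Omega$, let $f:\Omega^k\to[0,\infty)$, and let $\hat c>0$. Put $P=\{f>0\}$, and assume that $\nu=\pi^{\otimes k}(P)$ lies in $(0,1)$. For a coupling $(\sigma,\tau)$ of $\pi$ with itself, let $\nu_2$ be the probability that $k$ independent copies have both their $\sigma$-tuple and their $\tau$-tuple in $P$. Define
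\[\Xi=\max_{(\sigma,\tau)}\Big\{\frac{\hat c\,\nu_2}{(1-\nu)^2}-I(\sigma;\tau)\Big\},\qquad
\Upsilon=\hat c\,\Erw_{\pi^{\otimes k}}[f^2e^f],\qquad R(u)=\min\Big\{\frac{u^2}{4\Upsilon},\frac u2\Big\}.\]

\begin{lemma}\label{Lem_smm}
Suppose that $u>0$ and $R(u)>\Xi$. Take $\lceil\hat cN\rceil$ independent uniform edges from $[N]^k$. As $N\to\infty$, with probability at least $1-\exp(-R(u)N+o(N))$ there is a map $\tau:[N]\to\Omega$ of type $\pi+o(1)$ such that $\sum_ef(\tau(e))\le2uN$.
\end{lemma}
\begin{proof}
Fix a type $\pi+O(1/N)$, and let $X$ be the minimum of $\sum_ef(\tau(e))$ over maps of this type. Pairs of maps with a given joint type form a fraction $\exp(-NI(\sigma;\tau)+o(N))$ of all pairs. Also, $1-2\nu+\nu_2\le(1-\nu)^2\exp(\nu_2/(1-\nu)^2)$. So the second moment of the number of $P$-free maps gives $\pr[X=0]\ge\exp(-\Xi N-o(N))$.

Let $X_i$ be the minimum with the $i$th edge $e_i$ omitted, attained at a map $\tau_i$ chosen independently of $e_i$. Then $W_i=X-X_i$ lies in $[0,f(\tau_i(e_i))]$. Let $\Erw_i$ denote expectation given the first $i$ edges. The martingale difference $D_i=\Erw_iX-\Erw_{i-1}X$ equals $\Erw_iW_i-\Erw_{i-1}W_i$. For $|\mu|\le1$, Jensen's inequality gives
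\[\Erw_{i-1}e^{\mu D_i}\le e^{-\mu\Erw_{i-1}W_i}\,\Erw_{i-1}e^{\mu W_i}\le\exp\big(\mu^2\,\Erw_{i-1}[W_i^2e^{W_i}]\big)\le\exp\big(\mu^2\Upsilon/\hat c+o(1)\big).\]
Hence $\pr[|X-\Erw X|\ge uN]\le\exp(-R(u)N+o(N))$. This is smaller than $\pr[X=0]$, so $\Erw X<uN$, and the lemma follows.
\end{proof}

The next inequality bounds $\Xi$ in both of our applications.

\begin{lemma}\label{Lem_column}
Fix $\eta\in(0,1)$ and put $b=(1-\eta)(k-1)/k$. Let $\beta>0$ be small enough and $\ell=\ln(e/\beta)$. Let $Y$ be an event of probability $\beta$, and let $\sigma$ take values in $\{0,\dots,Q\}$, with $\pr[\sigma=i]\le\beta$ for $i\ge1$. With $x_i=\pr[\sigma=i\mid Y]$,
\[I(\sigma;\mathbf 1_Y)\ge\beta(\ell-6\beta^b)\sum_{i\ge1:\ x_i\ge\beta^{1-\eta}}x_i^k.\]
\end{lemma}
\begin{proof}
Fix $y_0>0$ such that $(1-y)^k\ge1/2$ and $(1-y)^k+y^k\le1-(k-\eta)y$ for $0\le y\le y_0$.

Suppose first that $x_i\le1-y_0$ for all $i\ge1$. With $\pi_i=\pr[\sigma=i]$ we have
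\[I(\sigma;\mathbf 1_Y)\ge\beta\sum_{i\ge0}\big(x_i\ln(x_i/\pi_i)-x_i+\pi_i\big).\]
Each summand is non-negative, and for $i\ge1$ it is at least $x_i(\ell-2+\ln x_i)$. For small $\beta$, the concave function $\ell(1-x)-2+\ln x$ is positive at both ends of $[\beta^{1-\eta},1-y_0]$. So the summand is at least $\ell x_i^2\ge\ell x_i^k$ when $x_i$ lies in this interval.

Now suppose that $x_1=1-y$ with $y<y_0$, say. Since $a\,h(a'/a)$ increases with $a\ge a'$,
\[H(\mathbf 1_Y\mid\mathbf 1_{\sigma=1})\le\beta h(y)+h(\beta y)\le\beta y\big(\ell+1+2\ln(1/y)\big).\]
Moreover, $h(\beta)\ge\beta(\ell-\beta)$. Therefore
\[\ell\sum_{i\ge1}x_i^k-\frac{I(\sigma;\mathbf 1_Y)}\beta\le\beta+y\big(1+2\ln(1/y)-(k-1-\eta)\ell\big)\le\beta+2\beta^{(k-1-\eta)/2}\le3\beta^b,\]
where we maximised over $y$. As $\sum_{i\ge1}x_i^k\ge1/2$, the claim follows.
\end{proof}

\subsection{Independent sets everywhere: proof of Proposition~\ref{Prop_ind}}

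For a constant $\delta>0$ put
\[\hat c=(1+\delta)\theta\Lambda q^{a(k-1)},\qquad\beta=\frac{xq^{-a}}{1-2\delta},\qquad\ell=\ln(e/\beta).\]
As $\theta x^{k-1}<a$, we can choose $\delta$ so small that $\hat c\beta^{k-1}\le(1-\delta)\ell$ for large $q$. Fix a set of $N$ vertices. By the Chernoff bound, it spans more than $\hat cN$ edges with probability at most $\exp(-\Omega_q(q^a)N)$. Given their number, its edges are independent and uniform. By monotonicity we may assume that there are $\lceil\hat cN\rceil$ of them.

Let $L=\lceil\beta^{-5/4}\rceil$, and let $\pi$ be the law of $L$ independent Bernoulli$(\beta)$ variables. A map of type $\pi$ describes $L$ sets of size $\beta N$. Let $f$ count how many of these sets contain an edge. Then $f$ has law $\mathrm{Bin}(L,\beta^k)$, so $\nu\le L\beta^k=o_q(1)$ and $\Upsilon=O_q(L\beta\ell)$.

Given a coupling, let $x_{ij}=\pr[\sigma_i=1\mid\tau_j=1]$. Then $\nu_2\le\sum_{i,j}(\beta x_{ij})^k$. The coordinates of $\sigma$ are independent, and so are those of $\tau$. Hence
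\[I(\sigma;\tau)\ge\sum_iI(\sigma_i;\tau)\ge\sum_{i,j}I(\sigma_i;\tau_j).\]
Apply Lemma~\ref{Lem_column} with $Q=1$ and $\eta=1/8$ to each pair $(i,j)$. A pair with $x_{ij}\ge\beta^{7/8}$ contributes at most $0$ to $\Xi$, and any other pair contributes at most $\ell\beta^{11/4}$. So $\Xi\le L^2\ell\beta^{11/4}\le1$.

For $u=\delta L\beta/2$ we have $R(u)=\Omega_q(L\beta/\ell)\ge2q^{a/5}$. By Lemma~\ref{Lem_smm}, except with probability $\exp(-q^{a/5}N)$, some set of size $(\beta+o(1))N$ spans at most $\delta\beta N$ edges. Deleting one vertex from each of these edges leaves an independent set of size at least $xn/q$.

There are at most $\exp((\Lambda+1)N)$ sets of $N$ vertices. So \whp\ each of them contains an independent set of size $j=\lfloor xn/q\rfloor$. By double counting, $W$ then contains at least $\binom{|W|}{j}/\binom Nj\ge(|W|/N)^j$ such sets.\qed

\subsection{Partial colorings: proof of Proposition~\ref{Prop_partial}}

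Let $Q=q-p$ and $\alpha=(1-t)/Q$. Let $\pi$ give mass $t$ to the symbol $0$ and mass $\alpha$ to each of $1,\dots,Q$. Let $f$ indicate that an edge is monochromatic in a non-zero color, and take $\hat c=c$. Then $\nu=Q\alpha^k$ and $\Upsilon=O_q(\Lambda)$. Moreover,
\[H(\pi)=\Lambda-\gamma t\Lambda+o_q(s),\qquad\frac{c\nu}{(1-\nu)^2}=\Lambda-s-kt\Lambda+(k-1)\frac{p\Lambda}q+o_q(s).\]
By the assumption on $A$ and $B$, the number $\lambda'=c\alpha^{k-1}/(1-\nu)^2$ therefore satisfies
\begin{equation}\label{eqSlack}
\lambda'\le\frac{H(\pi)}{1-t}-\Omega_q(s).
\end{equation}

Consider a coupling $(\sigma,\tau)$. For $j\in[Q]$ put $X_j=\sum_{i\ge1}\pr[\sigma=i\mid\tau=j]^k$, so that $c\nu_2/(1-\nu)^2=\lambda'\alpha\sum_jX_j$. Relabel the colors of $\tau$ so that $X_1\ge\dots\ge X_Q$. Let $t_j=1-(j-1)\alpha$ and $\beta_j=\alpha/t_j$. Then $\beta_j\le\alpha/t=o_q(1)$.

As $\gamma>1/k$, we can choose $\eta$ in Lemma~\ref{Lem_column} so that $1-\gamma<b<1$. Apply that lemma conditionally on $\tau\notin\{1,\dots,j-1\}$, with $Y=\{\tau=j\}$. The terms that it omits from $X_j$ sum to at most $\beta_j^{(1-\eta)(k-1)}=\beta_j^{kb}$. By the chain rule,
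\[I(\sigma;\tau)=\sum_{j=1}^Qt_j\,I\big(\sigma;\mathbf 1_{\tau=j}\mid\tau\notin\{1,\dots,j-1\}\big)\ge\alpha\sum_{j=1}^Q\ell_j\,(X_j-\beta_j^{kb}),\]
where $\ell_j=\ln(e/\beta_j)-6\beta_j^b$. The numbers $\ell_j$ decrease, and their mean is at least
\[\frac1{1-t}\int_t^1\Big(\ln\frac{ez}\alpha-6\Big(\frac\alpha z\Big)^b\Big)\,dz=\frac{H(\pi)}{1-t}-O_q(q^{-b}).\]
As $q^{-b}=o_q(s)$, this exceeds $\lambda'$ by (\ref{eqSlack}). Chebyshev's sum inequality gives $\sum_j\ell_jX_j\ge\lambda'\sum_jX_j$. Consequently,
\[\Xi\le2\Lambda\int_t^1(\alpha/z)^{kb}\,dz\le2\Lambda^2\max\big\{\alpha^{kb},\ t(\alpha/t)^{kb}\big\}\le t^2q^{-\Omega_q(1)}.\]
The last step uses $kb>2(1-\gamma)$ and $\gamma kb>1-\gamma$.

For $u=t/\Lambda$ we have $R(u)=\Omega_q(t^2/\Lambda^3)>\Xi$. By Lemma~\ref{Lem_smm}, \whp\ there is a map with $(t+o(1))n$ zeros and at most $2tn/\Lambda$ monochromatic edges of non-zero color. Let $U$ consist of the zeros and one vertex from each of these edges, enlarged to size $\lceil tn\rceil$ if necessary.\qed

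\subsection{Recoloring: proof of Proposition~\ref{Prop_liquid}}

The following deterministic lemma connects colorings by a recursion like that of the Tower of Hanoi. To replace one color class, we first rearrange all the others.

\begin{lemma}\label{Lem_hanoi}
Let $G$ be a $k$-uniform hypergraph and $D\ge1$. Let $u_{D+1}=u_{D+2}\le\dots\le u_p$ be positive integers whose increments $d_i=u_i-u_{i-1}$ are non-decreasing. Assume the following.
\begin{enumerate}
\item[\textbf{H1}] Every non-empty set of at most $u_{D+2}$ vertices induces a hypergraph of minimum degree at most $D$.
\item[\textbf{H2}] For $D+3\le i\le p$, every set of at least $u_{i-1}-d_i$ vertices contains an independent set of size $d_i$.
\end{enumerate}
Call an $i$-coloring of $G[U]$ \emph{graded} if, for $D+1\le j\le i$, its $j$ smallest classes contain at most $u_j$ vertices in total. If $D+1\le i\le p$ and $|U|\le u_i$, then $G[U]$ has a graded $i$-coloring. If also $i\ge D+2$, then all graded $i$-colorings lie in a single $1$-cluster of $i$-colorings of $G[U]$.
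\end{lemma}
\begin{proof}
For $i\le D+2$ every coloring is graded, and \textbf{H1} provides one. For $i=D+2$ we prove connectivity by induction on $|U|$, as in~\cite{DFFV,AF}. Delete a vertex $v$ of degree at most $D$, and follow a recoloring sequence for the rest. At any time at least two colors are available at $v$. So we can move $v$ to another color just before any step that would create a monochromatic edge through $v$. At the end we give $v$ its target color.

Now let $i\ge D+3$. Call an independent set $T\subseteq U$ \emph{admissible} if $|U\setminus T|\le u_{i-1}$. Such a set exists: take $T=\emptyset$ if $|U|\le u_{i-1}$, and use \textbf{H2} otherwise. For $j\in[i]$ let $\mathcal K(T,j)$ be the set of $i$-colorings whose $j$th class is $T$ and whose other classes form a graded $(i-1)$-coloring of $G[U\setminus T]$. By induction, $\mathcal K(T,j)$ is non-empty and lies in one cluster. Its members are graded. Conversely, every graded coloring lies in some $\mathcal K(T,j)$, with $T$ a largest class. So it suffices to connect any two sets $\mathcal K(T,j)$ and $\mathcal K(T',j')$.

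Suppose that $T_0\subseteq T$ is admissible. Starting in $\mathcal K(T_0,j)$, give color $j$ to the vertices of $T\setminus T_0$ one at a time. The other classes only shrink, so we end in $\mathcal K(T,j)$. We may therefore assume that $|T|=|T'|=\max\{0,|U|-u_{i-1}\}$.

If $|U|\le u_{i-2}$, let $T''=\emptyset$. Otherwise
\[|U\setminus(T\cup T')|\ge\min\{u_{i-2},\,2u_{i-1}-u_i\}=u_{i-1}-d_i,\]
and \textbf{H2} gives an independent set $T''\subseteq U\setminus(T\cup T')$ of size $d_i$. In both cases $T''$ is admissible, and both $U\setminus(T\cup T'')$ and $U\setminus(T'\cup T'')$ have at most $u_{i-2}$ vertices. Choose $j''\notin\{j,j'\}$. Color $T$ with $j$ and $T''$ with $j''$, and give the rest of $U$ a graded coloring with the other $i-2$ colors. The result lies in $\mathcal K(T,j)\cap\mathcal K(T'',j'')$. In the same way $\mathcal K(T',j')$ meets $\mathcal K(T'',j'')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_liquid}]
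Let $a_1=\theta x^{k-1}+\delta/4<\gamma$ and $a_0=a_1/k$. Fix $x_0\in(0,x]$ with $\theta x_0^{k-1}<a_0$. Put $D=\lceil q^{a_1}\rceil$ and $u_{D+1}=u_{D+2}=u_*=\lceil2q^{a_0-1}n\rceil$. For $i\ge D+3$ let
\[d_i=\lfloor x_0n/q\rfloor\quad\text{if }u_{i-1}<2q^{a_1-1}n,\qquad d_i=d:=\lfloor xn/q\rfloor\quad\text{otherwise}.\]
Proposition~\ref{Prop_ind}, applied to $(a_0,x_0)$ and to $(a_1,x)$, gives \textbf{H2} \whp

If \textbf{H1} fails, then some $u\le u_*$ vertices span at least $Du/k$ edges. Since $c(u_*/n)^{k-1}=o_q(D)$, this has probability at most
\[\sum_{u=1}^{u_*}\Big[\frac{en}u\Big(\frac{2ekc\,(u/n)^{k-1}}D\Big)^{D/k}\Big]^u\le\sum_{u=1}^{u_*}\Big[\frac{en}u\Big(\frac u{2u_*}\Big)^{D/k}\Big]^u=o(1).\]

All but $O_q(q^{a_1})=o_q(p)$ of the indices $i\le p$ have $d_i=d$, so $u_p\ge|U|$. By Lemma~\ref{Lem_hanoi}, it remains to count graded $p$-colorings of $\G[U]$.

Choose $p'=\lfloor(1-\delta/4)|U|/d\rfloor$ disjoint independent subsets of $U$ of size $d$, one after another. After $j$ choices, at most $u_p-jd\le u_{p-j}$ vertices remain. As $p-p'\ge D+2$, each sequence of choices extends to a graded coloring in which these sets are the first $p'$ classes. At least $\delta|U|/4$ vertices remain at every stage. So Proposition~\ref{Prop_ind} offers at least $\exp((\gamma-a_1-o_q(1))\Lambda d)$ options each time. The logarithm of the number of graded colorings is therefore at least
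\[p'd\,(\gamma-a_1-o_q(1))\Lambda\ge(\gamma-\theta x^{k-1}-\delta)\Lambda|U|.\qedhere\]
\end{proof}

\end{document}
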